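# The Realized Sharpe Ratio in Fair Markets: Sharp Limits for Adaptive Portfolio Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned trading strategies are commonly judged by the Sharpe ratio they realize on test data. We determine how large this score can be made when there is nothing to learn. An investor trades one stock for $T$ periods, without leverage or short sales. Each return is a known volatility times an i.i.d. shock with mean zero and finite variance. If arbitrarily small positions are allowed, the highest attainable Sharpe ratio, scaled to the whole test period, has square $(2\log T+\beta\log\log T)/\gamma+O(1)$. The constants $\gamma,\beta\in(0,1]$ are explicit. Both equal one for symmetric shocks, for which we also obtain the limit of the optimal success probability. Negative skewness gives $\gamma<1$. For constant volatility and simple returns, we find the leading term for every uniform grid of admissible positions.

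## 1 Introduction

Reinforcement learning methods for investment are often trained on one criterion and evaluated on another. Ormoneit and Glynn [OG00] train a kernel-based method to maximize logarithmic growth over the positions $\{0,0.1,\ldots,1\}$. They then report that its realized Sharpe ratio exceeds that of buy & hold in most test years. We ask how far results of this kind can be improved by a strategy with no predictive information. The question is itself a control problem, because an investor can adjust her position to her own track record. We solve it by giving a strategy together with a matching bound for all strategies. The attainable score is unbounded in $T$, and its growth depends on the shock distribution and on the resolution of the action set. Our results concern the evaluation criterion of [OG00] and do not affect its convergence theorems.

That the Sharpe ratio can be manipulated, through options or by varying exposure over time, was shown in [GISW07]; see also [FY10]. Selecting the best of $n$ independent backtests inflates it to about $\sqrt{2\log n}$ [BBLZ14]. Here, by contrast, a single strategy is scored out of sample. Our upper bounds use the method of mixtures [RS70] and exponential supermartingales for self-normalized sums [dlP99, dlPKL04]. The expectation that defines $\gamma$ appears in Shao's large deviation rate for constant positions [Sha97]. The closest result we know is the scale-invariant bound of order $\log T$ for one-dimensional martingales normalized by their squared stakes [CQRZ26]. For the realized normalization, we obtain the leading constant and the second term for every shock law of finite variance, and a limit law when $\gamma=1$.

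Section 2 describes the market. Section 3 reduces the problem to a scalar Markov Decision Process (MDP) and states the main theorems. Section 4 treats logarithmic returns, drift and finite action sets, and Section 5 concludes. All proofs are in the appendix.

## 2 Trading in a Fair Market

Let $\mathcal F_t$ be the information available at time $t$, which includes past returns. The return in period $t$ is $R_t=\sigma_t\xi_t$. The volatility $\sigma_t>0$ is $\mathcal F_{t-1}$-measurable. The shock $\xi_t$ is independent of $\mathcal F_{t-1}$ and is distributed as a fixed variable $\xi$ with
$$E\xi=0,\qquad E\xi^2=1 .$$
The simulated market of [OG00] has this form, with Gaussian $\xi$, if its drift is removed and its variance is kept positive.

A *strategy* chooses $\mathcal F_{t-1}$-measurable positions $a_t\in[0,1]$ and earns the simple returns $G_t=a_tR_t$. Put
$$N_t=\sum_{s\le t}G_s,\qquad V_t^2=\sum_{s\le t}G_s^2,\qquad X_t=N_t/V_t,$$
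with $X_t=0$ if $V_t=0$. If $\tilde\sigma$ is the empirical standard deviation of $G_1,\ldots,G_T$, the Sharpe ratio scaled to the test period is
$$\frac{N_T}{\sqrt T\,\tilde\sigma}=\frac{X_T}{\sqrt{1-X_T^2/T}}. \tag{1}$$
This increases with $X_T$, and its square is $X_T^2+o(1)$ when $X_T^2=O(\log T)$. We therefore study
$$p(T,x)=\sup_{\text{strategies}}P(X_T\ge x).$$

Three observations simplify the problem.

- The investor can freeze $X_t$ by leaving the market. Hence $p(T,x)$ is the largest probability of reaching $[x,\infty)$ by time $T$.
- We may allow arbitrary nonnegative *stakes* $b_t=a_t\sigma_t$. Multiplying all positions by a small constant leaves $X_T$ unchanged, and makes the cap $a_t\le1$ inactive with probability arbitrarily close to one.
- Information other than past shocks does not help. The joint law of stakes and shocks can be reproduced using independent uniform variables, and some fixed value of these variables does at least as well.

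## 3 "Self-Normalizing Property"

The future of the score depends on the track record only through $X_t$. If $V_t>0$, $X_t=z$ and the next stake is $\alpha V_t$, the next state is
$$z'=\frac{z+\alpha\xi}{\sqrt{1+\alpha^2\xi^2}}. \tag{2}$$
Thus $X_t$ is the state of a scalar MDP. For $z>0$, write $\alpha=u/z$ and $w=u\xi$. Then
$$z'^2=z^2+1-\frac{(1-w)^2}{1+w^2/z^2}. \tag{3}$$
Since $z'\le1$ when $z\le0$, the quantity $(X_t^+)^2$ rises by at most one per period.

For large $z$, equation (3) says that $z^2/2$ is nearly a controlled random walk with increments $\varphi(u\xi)$, where $\varphi(w)=w-w^2/2$. This suggests defining
$$\psi(u,\theta)=Ee^{\theta\varphi(u\xi)},\qquad
\gamma=\max\{\theta\ge0:\ \psi(u,\theta)\le1\text{ for all }u>0\}. \tag{4}$$
We show in Lemma 1 that $0<\gamma\le1$. If $\gamma=1$, put $\beta=1$. Otherwise the set $\mathcal U=\{u>0:\psi(u,\gamma)=1\}$ is finite and nonempty, and we put
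$$\beta=\max_{u\in\mathcal U}\ \gamma\,\frac{E[w^2(1-w)^2e^{\gamma\varphi(w)}]}{E[w^2e^{\gamma\varphi(w)}]},\qquad w=u\xi. \tag{5}$$
Finally, let $\rho(x)=x^\beta e^{-\gamma x^2/2}$.

**Theorem 1** *There are constants $c,C>0$, depending only on the law of $\xi$, such that for all $T\ge1$ and $x\ge1$,*
$$1-2e^{-cT\rho(x)}\ \le\ p(T,x)\ \le\ C\,T\rho(x).$$

To read off the attainable score, define $x_T(y)>0$ by
$$\gamma\,x_T(y)^2=2\log T+\beta\log\log T+y .$$
Then $T\rho(x_T(y))$ converges to a constant times $e^{-y/2}$, so
$$\lim_{y\to-\infty}\liminf_{T\to\infty}p(T,x_T(y))=1,\qquad
\lim_{y\to\infty}\limsup_{T\to\infty}p(T,x_T(y))=0. \tag{6}$$

Symmetric shocks have $\gamma=1$, while a finite negative third moment implies $\gamma<1$. Moreover, $\gamma$ can be arbitrarily small. If $\xi$ takes a value $r>0$ with probability $p_0$, the choice $u=1/r$ in (4) gives $\gamma\le2\log(1/p_0)$.

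The strategy behind Theorem 1 stakes heavily after a poor run, which drowns out the past. When the score is high, it keeps $u$ at a maximizer of (5) if $\gamma<1$, and lets $u$ decrease rapidly if $\gamma=1$.

In the second case the success probability has an exact limit. Let
$$f(z)=\int_0^z e^{s^2/2}\,ds,\qquad g(n)=\sup_{\text{strategies}}Ef(X_n^+).$$

**Theorem 2** *Suppose that $\gamma=1$. Then $\kappa=\lim_n g(n)/n$ exists and lies in $(0,\infty)$. If $T,x\to\infty$ with $Txe^{-x^2/2}\to s\in(0,\infty)$, then*
$$p(T,x)\longrightarrow1-e^{-\kappa s}.$$

Hence the optimal success probability follows a Gumbel curve, with the strategy chosen for the target $x$. Its location is set by an average-reward problem: $\kappa$ is the limiting optimal reward per period in the MDP (2) when the reward is the increment of $f(X_t^+)$.

## 4 Optimal Portfolio Choice

The experiments in [OG00] use logarithmic returns, a market with drift and a finite action set. We consider these features in turn. Let $p^{\log}$ be defined like $p$, but with $G_t=\log(1+a_tR_t)$ and with ruin counted as failure.

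**Theorem 3** *Assume that $P(\max_{t\le T}\sigma_t\le T)\to1$.*

*(a) Statement (6) and the limit in Theorem 2 hold for $p^{\log}$, with the same $\gamma$, $\beta$ and $\kappa$.*

*(b) Suppose instead that $R_t=\sigma_t(d_t+\xi_t)$, where $\xi$ is Gaussian, $d_t$ is $\mathcal F_{t-1}$-measurable, and $\sum_{t\le T}d_t^2\le D$ for a constant $D$. Then (6) holds with $\gamma=\beta=1$, for simple and for logarithmic returns. Its first limit is attained by strategies that do not use $d_t$.*

The condition in (b) bounds the true risk-adjusted opportunity over the test period. Under it, even exact knowledge of the drift changes neither of the two leading terms of the attainable score.

These strategies use positions of very different sizes, so the action set matters.

**Theorem 4** *Consider the fair market with constant volatility and simple returns. Restrict positions to $\{0,1/K,\ldots,1\}$, where the integer $K\ge1$ may depend on $T$. Put*
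$$\ell=\max\Big\{\log\log T,\ \frac1\gamma\log\min\{T,\log(eK)\}\Big\}.$$
*For fixed $\zeta\in(0,1)$, the largest probability of $X_T\ge\sqrt{2(1-\zeta)\ell}$ tends to one as $T\to\infty$, and that of $X_T\ge\sqrt{2(1+\zeta)\ell}$ tends to zero.*

In this market, the eleven actions of [OG00] limit the score to about $\sqrt{2\log\log T}$, which buy & hold with optional stopping already attains. The leading term of Theorem 1 is reached exactly when $\log K\ge T^{1-o(1)}$.

## 5 Conclusions

We determined the Sharpe ratio that an uninformed investor can realize in a fair single-stock market with finite-variance shocks, up to a bounded error in its square. The strategies that attain it have no expected profit, and their positions can be made as small as desired. A Gaussian critical value for the Sharpe ratio is therefore not valid for arbitrary adaptive strategies. For constant volatility and simple returns, Theorem 4 quantifies the protection that a coarse action set provides.

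## Appendix: Proofs

Constants $c,C>0$ depend only on the law of $\xi$ unless a subscript says otherwise. We write $E_t$ for expectation given $\mathcal F_t$. Fix $r>0$ such that $P(r/2\le\xi\le3r/2)>0$, and call a shock in this interval *good*. Note that $f(z)\sim e^{z^2/2}/z$ as $z\to\infty$.

### A.1 The constants

**Lemma 1** *We have $0<\gamma\le1$. If $\xi$ is symmetric, then $\gamma=1$. If $E|\xi|^3<\infty$ and $E\xi^3<0$, then $\gamma<1$. Whenever $\gamma<1$, the set $\mathcal U$ is finite and nonempty, $0<\beta\le1$, and $1-\psi(u,\gamma)$ is at least a positive multiple of $\min(u^2,1)$ outside any neighborhood of $\mathcal U$.*

*Proof.* Fix $\theta>0$. Since $|e^{\theta\varphi(w)}-1-\theta w|\le C_\theta w^2$, dominated convergence gives
$$\psi(u,\theta)=1+\tfrac12\theta(\theta-1)u^2+o(u^2)\quad(u\to0). \tag{7}$$
Also $\psi(u,\theta)\to P(\xi=0)<1$ as $u\to\infty$. Thus $\gamma\le1$, and for $\theta<1$ we have $\psi(u,\theta)<1$ outside a compact subinterval of $(0,\infty)$.

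The function $\psi(u,\cdot)$ is convex, equals one at zero, and has slope $-u^2/2$ there. So an inequality $\psi(u,\theta)<1$ persists for smaller $\theta>0$, and compactness gives $\gamma>0$. If $\gamma<1$ and $\mathcal U$ were empty, compactness would allow us to increase $\gamma$.

On compact subsets of $\{\operatorname{Re}u^2>0\}$, the function $e^{\gamma\varphi(u\xi)}$ is bounded uniformly in $\xi$, even after multiplication by a polynomial in $u\xi$. The corresponding expectations are therefore analytic in $u>0$. For $\gamma<1$ it follows that $\mathcal U$ is finite. The bound on $1-\psi$ follows from continuity and the two limits above.

For $u\in\mathcal U$, write $\tilde E[\cdot]=E[\,\cdot\,e^{\gamma\varphi(w)}]$. The first- and second-order conditions for a maximum of $\psi(\cdot,\gamma)$ read
$$\tilde E[w(1-w)]=0,\qquad \gamma\tilde E[w^2(1-w)^2]\le\tilde E[w^2]. \tag{8}$$
Hence $\beta\le1$. Also $\beta>0$, because $\xi$ takes negative values.

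The symmetric case follows from $e^{-w^2/2}\cosh w\le1$. If $E|\xi|^3<\infty$, then $\psi(u,1)=1-u^3E\xi^3/3+o(u^3)$, which proves the remaining claim. ∎

### A.2 Estimates for $\gamma=1$

Define
$$\Phi(z)=\frac1{\sqrt{2\pi}}\int_{1/\max(1,z)}^\infty e^{sz-s^2/2}\,\frac{ds}s .$$
This function is positive and increasing, and $\Phi(z)\sim f(z)$ as $z\to\infty$ by Laplace's method. Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $g(n)/n$.

**Lemma 2** *Let $\gamma=1$ and $\zeta>0$. There are $L$ and $n$ such that, for all strategies and all $t$:*

*(a) $E_t\Phi(X_{t+1})\le\Phi(X_t)+C$. In particular, $\kappa_+<\infty$.*

*(b) $E_t\Phi(X_{t+1})\le\Phi(X_t)+\zeta$ if $X_t\ge L$.*

*(c) $E_t\Phi(X_{t+n})\le\Phi(X_t)+(\kappa_-+\zeta)n$.*

*Proof.* By (4), $M_t(\lambda)=\exp(\lambda N_t-\lambda^2V_t^2/2)$ is a supermartingale for each $\lambda>0$. Put $U_t=\max(N_t,V_t)$ and $\nu(d\lambda)=d\lambda/(\sqrt{2\pi}\lambda)$. When $V_t>0$,
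$$\Phi(X_t)=\int_{1/U_t}^\infty M_t\,d\nu,\qquad M_t(\lambda)\le e^{\lambda U_t}.$$

(a) If $V_t=0$, then $|X_{t+1}|\le1$ and the claim is clear. Otherwise let $G=G_{t+1}$, so that $U_{t+1}\le U_t+|G|$. The integral of $M_{t+1}$ over $\lambda\ge1/U_t$ has conditional mean at most $\Phi(X_t)$. On the remaining range $1/U_{t+1}\le\lambda<1/U_t$, we have $M_{t+1}(\lambda)\le e^{1+\varphi(\lambda|G|)}\le e^{3/2}$.

If $|G|\le U_t$, this range has $\nu$-measure at most $|G|/U_t$. If $|G|>U_t$, then $\lambda|G|\ge1/2$ on it, and $\int_{1/2}^\infty e^{\varphi(w)}dw/w$ is finite. So the range contributes at most
$$C\min(1,|G|/U_t). \tag{9}$$

(b) Let $z=X_t$ be large, so that $U_t=zV_t$. If $\alpha\le\sqrt z$, then (9) has mean at most $C/\sqrt z$. If $\alpha>\sqrt z$, then $\psi(\lambda b_{t+1},1)\le1-c$ for all $\lambda\ge1/V_t$. The first integral then loses at least $c\int_{1/V_t}^\infty M_t\,d\nu$ in mean, which exceeds (9) for large $z$.

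(c) Let tildes denote quantities computed from periods $t+1,\ldots,t+n$ alone. Then $M_{t+n}=M_t\tilde M$ and $U_{t+n}\le U_t+\tilde U$. Suppose $V_t>0$, fix $\theta\in(0,1/2)$, and split the integral at $\theta/U_t$.

The upper part has conditional mean at most $\Phi(X_t)+C_\theta$. On the lower part, $M_t\le e^\theta$ and $\lambda\tilde U\ge1/2$, so that part is at most $e^\theta(\Phi(\tilde X)+C)$. Since $\Phi(z)\le e^\theta f(z^+)+C_\theta$,
$$E_t\Phi(X_{t+n})\le\Phi(X_t)+e^{2\theta}g(n)+C_\theta .$$
This also holds if $V_t=0$, for then $X_{t+n}=\tilde X$. Choose $\theta$ small, and then $n$ large with $g(n)/n$ close to $\kappa_-$. ∎

The next lemma converts a score $z$ into a chance of about $f(z)/f(x)$ of reaching $x$.

**Lemma 3** *For $\zeta\in(0,1)$ there is $L\ge1$ with the following property. Start at any $z\in[L,x)$ and use $u=\exp(-\lfloor X_t^2\rfloor/8)$ until $X_t$ leaves $[L,x)$. The expected duration is at most $\zeta f(z)$, and the probability of reaching $[x,\infty)$ is at least*
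$$\frac{(1-\zeta)f(z)-f(L)}{(1+\zeta)f(x)}.$$

*Proof.* We first show that, for $z\ge1$ and all $w$,
$$\big|f(z')-f(z)-f'(z)w/z\big|\le Cf(z)\min(|w|^3,|w|). \tag{10}$$
For $|w|\ge1$, use $|z'|\le\sqrt{z^2+1}$ and $f'(z)/z\asymp f(z)$. For $|w|\le1$, put $y=w/z$ and expand $f\big((z+y)/\sqrt{1+y^2}\big)$ around $y=0$. The second derivative at zero is $f''(z)-zf'(z)=0$. On $|y|\le1/z$, the first three derivatives of the inner function are $O(1)$, $O(z)$ and $O(z)$, while $f^{(k)}(z')=O(z^kf(z))$ for $k\le3$. The third derivative of the composition is thus $O(z^3f(z))$, which gives (10).

Let $F$ be $f$ clipped to $[0,(1+\zeta)f(x)]$. By (10), $|f(z')-f(z)|\le Cf(z)|w|$. For $z<x$, clipping therefore occurs only when $|w|\ge\zeta/C$. So (10) remains true for $F(z')$ with a constant $C_\zeta$.

Take $L^2$ to be a large integer. For $j\ge L^2$, put $u_j=e^{-j/8}$, $f_j=f(\sqrt j)$ and $\chi_j=E\min(|u_j\xi|^3,|u_j\xi|)$. Summing geometric series gives
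$$\sum_j\frac{\chi_j}{u_j^2}\le CE\xi^2<\infty,\qquad \sum_j\frac1{f_ju_j^2}<\infty. \tag{11}$$

For the moment, also stop at a fixed finite time. Let $n_j$ be the expected number of steps taken from states with $\lfloor X_t^2\rfloor=j$. Let $\mathcal E$ be the expected sum of $|E_tF(X_{t+1})-F(X_t)|$ over all steps. Since $E\xi=0$, (10) gives
$$\mathcal E\le C_\zeta\sum_{j\ge L^2}n_jf_j\chi_j. \tag{12}$$

To bound $n_j$, consider $J(v)=f_j(1-e^{-v/f_j})$ for $v\ge0$. This function is concave, with $0\le J(v)\le v$ and $0\le J'\le1$. A good shock from a state with $\lfloor X_t^2\rfloor=j$ moves $F$ by an amount of order $f_ju_j$, in a region where $-J''\asymp1/f_j$. On such a step, $J$ falls at least $cf_ju_j^2$ below its tangent. Summing the expected increments of $J(F(X_t))$ yields
$$c\,n_jf_ju_j^2\le f(z)+\mathcal E. \tag{13}$$

For $L$ large enough, (11)–(13) give $\mathcal E\le\zeta f(z)$ and $\sum_jn_j\le\zeta f(z)$. Now remove the time limit. The mean of $F$ at the exit is at least $(1-\zeta)f(z)$. It is also at most $f(L)$ plus $(1+\zeta)f(x)$ times the success probability. ∎

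### A.3 Estimates for $\gamma<1$

**Lemma 4** *Let $\gamma<1$, and let $u^*$ attain the maximum in (5). There are $L\ge1$ and positive nondecreasing functions $H_\pm$ on $\mathbb R$, with $H_\pm(z)\asymp1/\rho(z)$ for $z\ge1$, such that for $z\ge L$:*

*(a) $EH_+(z')\le H_+(z)$ for every $u\ge0$.*

*(b) $EH_-(z')\ge H_-(z)$ and $Ez'^2\le z^2-c$ for $u=u^*$.*

*Proof.* Let $k\ge2$ be the largest order of a zero of $1-\psi(\cdot,\gamma)$ in $\mathcal U$, and let $\delta=1/k$. Put
$$\Lambda_\pm(s)=\tfrac\gamma2s-\tfrac\beta2\log s\pm s^{-\delta},\qquad H_\pm(z)=\exp\Lambda_\pm\big(\max(z,z_0)^2\big).$$
Here $z_0$ is large enough that $\Lambda_\pm'\ge\gamma/4$ on $[z_0^2,\infty)$. Write $q=z^{-2}$ and $h(w)=w^2(1-w)^2/2$. We claim that, uniformly in $w$ as $z\to\infty$,
$$\frac{H_\pm(z')}{H_\pm(z)}=e^{\gamma\varphi}\Big[1+q(\gamma h-\beta\varphi)\mp2\delta q^{1+\delta}\varphi\Big]+O\big(q^2\min(w^2,1)\big), \tag{14}$$
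where $\varphi$ and $h$ are evaluated at $w$.

If $|w|\le z^{1/4}$, then $z'\ge z_0$, and (3) gives
$$(z'^2-z^2)/2=\varphi+\frac{qh}{1+qw^2}.$$
Moreover, $2\Lambda_\pm'(z^2)=\gamma-\beta q\mp2\delta q^{1+\delta}$, and $\Lambda_\pm''=O(q^2)$ between $z^2$ and $z'^2$. Expanding $\Lambda_\pm$ and exponentiating gives (14) with error $O(q^2w^2(1+w^6)e^{\gamma\varphi})$, which is of the stated order. If $|w|>z^{1/4}$, then (3) gives $z'^2\le z^2-c\sqrt z$. Both the left side and the main term of (14) are then $O(e^{-c\sqrt z})$. This proves the claim.

Set $w=u\xi$ and take expectations:
$$\frac{EH_\pm(z')}{H_\pm(z)}=\psi(u,\gamma)+qB(u)\mp2\delta q^{1+\delta}A(u)+O\big(q^2\min(u^2,1)\big). \tag{15}$$
Here $A=E[\varphi e^{\gamma\varphi}]$ and $B=\gamma E[he^{\gamma\varphi}]-\beta A$. Both are analytic in $u>0$, and both are $O(\min(u^2,1))$ because $E\xi=0$. On $\mathcal U$, (8) gives $A=\tilde E[w^2]/2>0$. Hence $B\le0$ on $\mathcal U$ and $B(u^*)=0$.

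In a small neighborhood of $u_0\in\mathcal U$, we have $A\ge c$ and
$$\psi(u,\gamma)-1+qB(u)\le-c|u-u_0|^k+Cq|u-u_0|\le Cq^{k/(k-1)}=o(q^{1+\delta}).$$
Outside these neighborhoods, $1-\psi\ge c\min(u^2,1)$ dominates the other terms of (15). This proves (a).

Taking $u=u^*$ in (15) proves the first part of (b). For the second, apply Fatou's lemma to (3) to get $\limsup_{z\to\infty}E(z'^2-z^2)\le-(u^*)^2$. ∎

### A.4 Proof of Theorem 1

*Upper bound.* Let $H=\Phi$ if $\gamma=1$ and $H=H_+$ otherwise. In both cases $E_tH(X_{t+1})\le H(X_t)+C$. For $H_+$ this follows from Lemma 4 when $X_t\ge L$, and from $X_{t+1}\le\sqrt{L^2+1}$ otherwise. Markov's inequality gives $P(X_T\ge x)\le CT/H(x)\le CT\rho(x)$.

*Lower bound.* We first define a *launch* rule.

- While $V_t=0$, stake one. A good shock gives $X_{t+1}=1$.
- At $z<1/2$, use $\alpha=2(2|z|+1)/r$. A good shock gives $y=\alpha\xi\ge2|z|+1$, so $z'\ge(1+y)/(2\sqrt{1+y^2})\ge1/2$.
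- At $z\ge1/2$, use $u=1/r$. A good shock gives $z'>0$ and $z'^2\ge z^2+3/4$, by (3).

From any state, a bounded number of consecutive good shocks reaches any fixed level $L'$. The expected time to do so is therefore bounded, uniformly in the initial state.

After reaching $L'$, *climb* until $X_t$ leaves $[L,x)$. If $\gamma=1$, use Lemma 3 with $\zeta=1/2$, and choose $L'$ with $f(L')\ge2f(L)+2$. If $\gamma<1$, use $u=u^*$, and choose $L'$ with $H_-(L')\ge H_-(L)+1$. In the latter case, Lemma 4(b) and optional stopping show that a climb from $z$ has mean duration at most $z^2/c$. They also show that a climb from $z\ge L'$ succeeds with probability at least $1/H_-(\sqrt{x^2+1})$.

Alternate launches and climbs until $x$ is reached. Each climb starts at a state no higher than $\sqrt{L'^2+1}$. So each round has bounded mean duration and conditional success probability at least $c\rho(x)$. A climb already in progress has mean remaining duration at most $C/\rho(x)$. Thus, after any history, the mean remaining time to reach $x$ is at most $C/\rho(x)$. By Markov's inequality, each block of $\lceil2C/\rho(x)\rceil$ periods succeeds with conditional probability at least $1/2$. This gives the lower bound. ∎

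Note that this strategy always uses $\alpha\le C(1+|X_t|)\le C(1+\sqrt t)$.

### A.5 Proof of Theorem 2

Put $m=\Phi(x)$, so that $m\sim f(x)$ and $T/m\to s$. Fix a small $\zeta>0$.

*Upper bound.* We may assume that trading stops once $x$ is reached. Take $L$ and $n$ from Lemma 2. Divide time into epochs, lasting $n$ periods if they start below $L$ and one period otherwise. Put $Q_t=(1-\Phi(X_t)/m)^+$ and $\omega=\kappa_-+2\zeta$.

For an epoch starting below $L$, we have $Q_t\ge1-\Phi(L)/m$. So Lemma 2(c) gives, for large $x$,
$$E_tQ_{t+n}\ge Q_t-(\kappa_-+\zeta)n/m\ge e^{-\omega n/m}Q_t .$$
For any other epoch, $E_tQ_{t+1}\ge Q_t-\zeta/m$, by Lemma 2(b) or because $Q_t=0$.

Let $t^*\le T+n$ be the first epoch boundary at or after $T$. Summing the expected increments of $e^{\omega t/m}Q_t$ over epochs gives
$$P(X_T<x)\ge EQ_{t^*}\ge Q_0e^{-\omega(T+n)/m}-\zeta T/m .$$
Letting $T\to\infty$ and then $\zeta\to0$, we obtain $\limsup p(T,x)\le1-e^{-\kappa_-s}$.

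*Lower bound.* Take $L$ from Lemma 3. Choose $n\ge f(L)/\zeta$ and an $n$-period strategy, depending only on shocks, with $Ef(X_n^+)\ge(\kappa_+-\zeta)n$.

A *round* starts below $L$ and first runs this strategy with all stakes multiplied by a large factor. As the factor grows, the overall score converges to the score of these $n$ periods alone, unless all their gains vanish. By Fatou's lemma, we can choose the factor, given the past, so that the resulting score $Z$ satisfies
$$(\kappa_+-2\zeta)n\le Ef(Z^+)\le Cn .$$
Here the expectation is conditional on the past, and the upper bound comes from Lemma 2(a). For large $x$ we have $Z\le\sqrt{L^2+n}<x$. If $Z\ge L$, the round continues with the climb of Lemma 3.

Each round therefore succeeds with conditional probability at least $(\kappa_+-C\zeta)n/f(x)$. It spends at most $C\zeta n$ periods climbing, in expectation. Run up to $\lfloor(1-\sqrt\zeta)T/n\rfloor$ rounds. By Markov's inequality, their total length exceeds $T$ with probability at most $C\sqrt\zeta$. Letting $T\to\infty$ and then $\zeta\to0$, we obtain $\liminf p(T,x)\ge1-e^{-\kappa_+s}$.

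The two bounds force $\kappa_-=\kappa_+$. This value is finite by Lemma 2(a), and positive by Theorem 1 applied with large $s$. ∎

### A.6 Proofs of Theorems 3 and 4

We use two elementary bounds. First, the scores of nonzero gain vectors $G,G'\in\mathbb R^n$ satisfy
$$|X(G)-X(G')|\le2\sqrt n\,\|G-G'\|/\|G\|. \tag{16}$$
Second, let $x\ge1$, $0<\theta\le1$ and $0<v_1\le v_2$. Suppose that $\exp(\theta(\lambda N_T-\lambda^2V_T^2/2))$ has mean at most one for each $\lambda\in[x/v_2,(x+1)/v_1]$. Then
$$P(X_T\ge x,\ v_1\le V_T\le v_2)\le2(x+1)\log(2v_2/v_1)\,e^{-\theta x^2/2}. \tag{17}$$
To see this, integrate over that interval against $d\lambda/\lambda$. The integral has mean at most $\log(2v_2/v_1)$. On the event in (17), the range $x\le\lambda V_T\le x+1$ contributes at least $e^{\theta(x^2-1)/2}/(x+1)$.

**Proof of Theorem 3.** (a) It suffices to show, for $x^2\asymp\log T$, that
$$p(T,x+1/T)\le p^{\log}(T,x)\le p(T,x-1/T)+o(1).$$
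The first inequality follows by scaling all positions towards zero.

For the second, let $\bar\varphi(w)=\varphi(\min(w,1))$. This function is nondecreasing, and $\varphi(w)\le\bar\varphi(w)<w$ for $w\ne0$. There is $\theta\in(0,1)$ with $Ee^{\theta\bar\varphi(u\xi)}\le1$ for all $u>0$, by the argument of Lemma 1. Indeed, (7) is unchanged, the slope at $\theta=0$ is negative, and the limit as $u\to\infty$ is $P(\xi=0)+e^{\theta/2}P(\xi>0)$, which is below one for small $\theta$.

Since $\varphi(\lambda\log(1+aR))\le\bar\varphi(\lambda aR)$, bound (17) applies to logarithmic gains with this $\theta$. Here the exponential is set to zero at ruin. Success with $T^{-3}\le V_T\le T^3$ thus has probability $o(1)$. Success with $V_T>T^3$ requires $\sum_tR_t^+>T^3$, which also has probability $o(1)$. If $V_T<T^{-3}$, logarithmic and simple gains agree up to factors $1+O(T^{-3})$. By (16), their scores then differ by at most $1/T$.

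(b) Define $P_0$ by $dP_0/dP=\exp(-\sum_td_t\xi_t-\frac12\sum_td_t^2)$. Under $P_0$ the market is fair, with Gaussian shocks $R_t/\sigma_t$. Each of the two likelihood ratios has second moment at most $e^D$ under its reference measure. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies
$$P(\mathcal A)^2\le e^DP_0(\mathcal A),\qquad P_0(\mathcal A)^2\le e^DP(\mathcal A).$$
So the volatility assumption holds under $P_0$, and (6) passes from $P_0$ to $P$. The strategies of A.4 use only volatilities and past returns. ∎

**Proof of Theorem 4.** We may take $\sigma_t=1$.

*Upper bound.* Let $x^2=2(1+\zeta)\ell$. If $\log(eK)\ge T$, use Theorem 1. Otherwise $\log(eK)\le e^{\gamma\ell}$ and $\log T\le e^\ell$, and we distinguish four ranges.

1. If $0<V_T<1/(Kx)$, the first nonzero gain came from a shock smaller than $1/x$ in absolute value. This has probability at most $P(|\xi|<1/x\mid\xi\ne0)=o(1)$.
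2. For $1/(Kx)\le V_T\le x^2$, bound (17) with $\theta=\gamma$ gives $o(1)$.
3. For $x^2\le V_T\le T$, only values $\lambda a_t\le(x+1)/x^2=o(1)$ occur in (17). By (7) we may take $\theta=1/(1+\zeta/2)$, which again gives $o(1)$.
4. Finally, $P(V_T>T)\le1/T$.

*Lower bound.* Suppose first that $\ell=\log\log T$. Hold $a_t=1$ until the target is reached. By [Str64], the partial sums of the shocks can be coupled with a Brownian motion $B$ with error $o(\sqrt{t\log\log t})$ almost surely. By [DE56], the maximum of $B_t/\sqrt t$ over integers $1\le t\le T$ is $(1+o_P(1))\sqrt{2\log\log T}$. The same result shows that times $t\le\log T$ may be omitted from the maximum. Since $t^{-1}\sum_{s\le t}\xi_s^2\to1$ almost surely, the claim follows.

Otherwise, put $x^2=2(1-\zeta)\ell$ and $n=\lfloor\min\{T,\log(eK)\}^{1-\zeta/2}\rfloor$. Then $n\rho(x+1)\to\infty$ and $n\log n=o(\log K)$. Use the observed returns to compute the stakes $b_t$ that the strategy of A.4 would place with target $x+1$. Hold the position
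$$a_t=\min\{1,\lfloor\sqrt K\,b_t\rfloor/K\}$$
up to time $n$, and zero afterwards.

With probability tending to one, the computed strategy succeeds by time $n$, the first $n$ shocks are at most $n$ in absolute value, and the first nonzero shock is at least $1/n$ in absolute value. On this event, $\alpha\le C\sqrt n$ implies $b_t\le e^{O(n\log n)}\le\sqrt K$. Hence $|\sqrt K\,a_t-b_t|\le1/\sqrt K$. By (16), the actual score differs from the computed one by at most $2n^3/\sqrt K=o(1)$. ∎
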